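# Maxima of Markov random fields on large block graphs: extremal coefficients, influential nodes and Fréchet limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed block graph, the tails of the cliques of a Markov random field determine a max-stable limit for many independent copies of the field. We ask what this limit says about a single copy on a large graph. We assume bounded degrees, unit-Fréchet margins, positive and non-degenerate tail increments satisfying a tail condition, a polynomial rate of convergence within cliques, and mixing along paths, all with uniform constants. The shape of the graph is otherwise arbitrary.

We prove that the maximum over any set of nodes has the order of magnitude of the extremal coefficient of that set. As the set grows, the normalized maximum is asymptotically Fréchet for all such fields with the given clique tails if and only if its largest tail dependence coefficient with a single node tends to zero. An extremal index formula follows, with no anti-clustering condition. For associated increments, a local entropy inequality guarantees the Fréchet limit. The inequality is sharp for identical exchangeable cliques and is explicit for Hüsler–Reiss cliques.

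***Keywords*** — Markov random field; block graph; extremal coefficient; extremal index; increasing convex order; Hüsler–Reiss distribution

## 1 Introduction

The largest value on a network is often the quantity that matters: the highest water level in a river basin, or the largest loss in a system of linked risks. If the network is large, this maximum is extreme already in a single observation. Its distribution involves a limit in the number of nodes rather than in the number of observations.

Extreme value theory for graphical models mostly keeps the graph fixed. Segers (2020), for trees, and Asenova and Segers (2023), for block graphs, showed that a Markov field with a large value at one node behaves like a product of random increments along shortest paths. This *tail field* determines a max-stable attractor. The result is one justification for the extremal graphical models of Engelke and Hitz (2020). Later work treats Hüsler–Reiss models on general graphs (Hentschel et al., 2025) and geometric limits on block graphs (Papastathopoulos and Wadsworth, 2026).

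On a path, the tail field was introduced for a different purpose. Smith (1992), Perfekt (1994) and Yun (1998) used it to find the extremal index (Leadbetter, 1983), and hence the law of the maximum of one long Markov chain. We take up the corresponding problem on block graphs.

The methods for chains do not carry over directly. A ball may have a boundary as large as its interior. Exponentially many paths compete for the maximum, and the error of the tail approximation accumulates along each of them. Moreover, the tail field is the exponential of a branching random walk, whose maximum can depend on the first few generations even in the limit (Aïdékon, 2013).

Our results hold for bounded degrees and under Assumptions 3.1–3.3. These require positive, non-degenerate increments with a tail condition, a polynomial rate in the clique-wise convergence, and mixing along paths.

Theorem 3.5 shows that the attractor always gives the right *scale*: the maximum over any set of nodes, divided by its extremal coefficient, is tight in $(0,\infty)$, uniformly over all graphs. Theorems 3.6 and 3.7 determine when it also gives the right *law*. This happens if no node remains tail dependent with the maximum. Otherwise the clique tails do not determine the law, since it can be changed by altering one clique at non-extreme levels. Corollary 3.8 extends the extremal index formula from chains to block graphs. For associated increments, Theorem 3.9 gives a sufficient condition that can be checked node by node.

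Among related work, Hashorva and Novikov (2026) study fields on rooted trees that are max-stable from the outset. Ansari and Ritter (2024) compare Markov trees under stochastic monotonicity, which we do not assume. We know of no earlier result giving the scale of the maximum, or a criterion for its Fréchet limit, on trees or block graphs of arbitrary shape.

The proofs follow, from the leaves to the root, the level that a node needs in order to cause an exceedance. This is a form of the duality of Siegmund (1976). The main step is a small nonlinear change of scale under which the approximation error has the same sign at every clique, in the increasing convex order. The total error is then bounded by the size of the change of scale, whatever the number of cliques. The one-clique comparison is a single-crossing argument in the manner of Karlin and Novikoff (1963). The principle that small influences lead to universality is familiar from Mossel et al. (2010). Theorem 3.9 uses size-biasing as in Lyons (1997), and in the homogeneous case its threshold is that of Kahane and Peyrière (1976) and Biggins (1977).

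Section 2 fixes notation. Section 3 contains the general results and Section 4 treats Hüsler–Reiss cliques. Section 5 concludes, and the proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Block graphs and Markov random fields

Throughout, $\mathcal G=(V,E)$ is a finite connected block graph, that is, its maximal biconnected subgraphs are complete. We call these subgraphs cliques. Two nodes $u,v$ are joined by a unique shortest path, with edge set $(u\rightsquigarrow v)$ and length $d(u,v)$. Each interior node of that path separates $u$ from $v$. If all degrees are at most $D$, a ball of radius $r$ has at most $(D+1)^r$ nodes.

Given a root $o$, the depth of $v$ is $d(o,v)$. Each clique $C$ has a unique node $s(C)$ of smallest depth, and the other nodes of $C$ are children of $s(C)$. We write $V_u$ for the set consisting of $u$ and its descendants. A clique $C$ is *below* $u$ if $s(C)\in V_u$.

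Let $X=(X_v,v\in V)$ have unit-Fréchet margins and satisfy the global Markov property on $\mathcal G$. For any root, its law is obtained by composing the conditional laws of $X_{C\setminus s(C)}$ given $X_{s(C)}$. Conversely, any choice of clique laws with unit-Fréchet margins defines such a field. We fix versions of these conditional laws and use them to define conditional probabilities at every value.

### 2.2 Tail fields and max-stable attractors

Suppose that for every clique $C$ and every $s\in C$,
$$
(X_w/z,\ w\in C\setminus s\mid X_s=z)\xrightarrow{d}(Z_{sw},\ w\in C\setminus s),\qquad z\to\infty, \tag{2.1}
$$
where $Z_{sw}>0$ and $\mathbb E Z_{sw}=1$. Given $u\in V$, take the increment vectors pointing away from $u$ to be independent between cliques. Put
$$
A_{uv}=\prod_{e\in(u\rightsquigarrow v)}Z_e,\qquad A_u=(A_{uv},v\in V).
$$

By Asenova and Segers (2023, Theorem 3.5 and Corollaries 3.9–3.10), $X$ is then in the domain of attraction of the max-stable law $G(x)=\exp\{-\ell(1/x)\}$. For every $u$, its exponent measure $\mu$ is the image of $z^{-2}\,dz\otimes\mathbb P$ under $zA_u$, and
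$$
\ell(a)=\mathbb E\Big[\max_{v\in V}a_vA_{uv}\Big],\qquad a\in[0,\infty)^V. \tag{2.2}
$$
Integrating $f(x/x_v)\mathbf 1\{x_v>1\}$ against $\mu$ gives the root-change formula (see also Segers, 2020)
$$
\mathbb E f(A_v)=\mathbb E[A_{uv}\,f(A_u/A_{uv})]. \tag{2.3}
$$

For non-empty $U\subseteq V$, the maximum and the *extremal coefficient* are
$$
M_U=\max_{v\in U}X_v,\qquad \theta_U=\ell(\mathbf 1_U)\in[1,|U|].
$$
If $X$ had law $G$, then $M_U/\theta_U$ would be exactly unit-Fréchet.

## 3 Maxima of Markov random fields on large block graphs

### 3.1 Set-up

Fix $D\ge2$, $K\ge2$, $\gamma\in(0,1]$ and a sequence $\alpha(r)\downarrow0$. For a clique $C$, a node $s\in C$ and $m\in[0,\infty)^{C\setminus s}$, put
$$
|m|=\max_w m_w,\qquad S_m=\max_w m_wZ_{sw},\qquad H(m\mid z)=\mathbb P\Big(\max_w m_wX_w>1\Bigm| X_s=z\Big).
$$
We suppress $C$ and $s$ in this notation.

**Assumption 3.1 (Increments).** Every increment $Z=Z_{sw}$ is positive, has mean one, and satisfies
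$$
\mathbb P(Z>1+1/K)\ge 1/K,\qquad \mathbb P(Z>ty)\le Kt^{-1-\gamma}\,\mathbb P(Z>y)\quad(t,y\ge1).
$$

**Assumption 3.2 (Rate).** For every clique $C$ and $s\in C$, and for $z\ge K$ and $|m|\le1/K$,
$$
H(m\mid z)\ge\omega^{-1}\,\mathbb P(zS_m>\omega),\qquad \sup_{z'\le z}H(m\mid z')\le\omega\,\mathbb P(zS_m>1/\omega),
$$
where $\omega=1+K\max(|m|,1/z)^\gamma$.

**Assumption 3.3 (Mixing).** If $d(u,v)\ge r$ and $f$ is measurable with values in $[0,1]$, then
$$
\mathbb E\big|\mathbb E[f(X_v)\mid X_u]-\mathbb Ef(X_v)\big|\le\alpha(r).
$$

Assumption 3.2 implies (2.1). It requires neither densities nor monotone conditional laws. Assumption 3.3 involves only pairs of nodes, and $\alpha$ may decay arbitrarily slowly, however fast the graph grows.

We call a family of fields *admissible* if all degrees are at most $D$ and the three assumptions hold with common $K,\gamma,\alpha$.

**Definition 3.4 (Influence).** For $a\in[0,\infty)^V$ and non-empty $U\subseteq V$, put
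$$
I(a)=\max_{u\in V}\mathbb E\min\Big(1,\max_{v\in V}a_vA_{uv}\Big),\qquad I_U=I(\mathbf 1_U/\theta_U).
$$

Like $\theta_U$, the influence depends only on the graph and the increments. By (2.2) and inclusion–exclusion,
$$
I_U=\max_{u\in V}\lim_{y\to\infty}\mathbb P(M_U>y\theta_U\mid X_u>y).
$$
Thus $I_U$ is the largest tail dependence coefficient between the maximum and a single node.

### 3.2 Main results

**Theorem 3.5 (Scale).** *For every admissible family and every $\varepsilon>0$, there is $R<\infty$ such that, for all fields in the family and all non-empty node sets $U$,*
$$
\mathbb P(\theta_U/R\le M_U\le R\,\theta_U)\ge1-\varepsilon.
$$

**Theorem 3.6 (Max-stable approximation).** *For every admissible family and every $\varepsilon>0$, there is $\iota>0$ with the following property. For all fields in the family, all $x\in(0,\infty]^V$ with $I(1/x)\le\iota$, and all $o\in V$,*
$$
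\mathbb E\big|\mathbb P(X\le x\mid X_o)-G(x)\big|\le\varepsilon.
$$
*In particular, $|\mathbb P(X\le x)-G(x)|\le\varepsilon$.*

The thresholds may vary over the nodes, so Theorem 3.6 also covers joint maxima over several regions. The next result shows that its condition is the right one.

**Theorem 3.7 (Fréchet limits).** *Consider an admissible sequence of fields $X^{(n)}$ and node sets $U_n$ with $|U_n|\to\infty$. The following statements are equivalent.*

1. *$I_{U_n}\to0$.*
2. *For every choice of nodes $u_n$, the pair $(X^{(n)}_{u_n},M_{U_n}/\theta_{U_n})$ converges in distribution to a pair of independent unit-Fréchet variables.*
3. *For every admissible sequence of fields on the same graphs and with the same increments, possibly with other constants, $M_{U_n}/\theta_{U_n}$ converges in distribution to the unit-Fréchet law.*

*If statement 1 fails, one can alter at most one clique law in each graph, keeping the increments and admissibility, so that for some fixed $y$ the change in $\mathbb P(M_{U_n}\le y\theta_{U_n})$ does not tend to zero.*

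At the scale $|U|$ of independent variables, the influence always vanishes. This gives the following formula.

**Corollary 3.8 (Extremal index).** *For every admissible sequence, all node sets with $|U_n|\to\infty$, and every $y>0$,*
$$
\mathbb P(M_{U_n}\le|U_n|\,y)-\exp\Big(-\frac{\theta_{U_n}}{|U_n|\,y}\Big)\to0.
$$
*Hence the extremal index exists if and only if $\theta_{U_n}/|U_n|$ converges, and it then equals the limit.*

### 3.3 A local criterion

Define the entropy of a directed edge by $h_{sw}=\mathbb E[Z_{sw}\ln Z_{sw}]\in(0,\infty)$. A random vector is *associated* if any two bounded non-decreasing functions of it have non-negative covariance. A single variable is associated, and so is a concatenation of independent associated vectors (Esary et al., 1967). On a tree, the increment vectors are therefore always associated.

**Theorem 3.9 (Entropy criterion).** *Consider an admissible family in which all vectors $(Z_{sw},w\in C\setminus s)$ are associated.*

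*(a) Suppose that for every clique $C$ and every $s\in C$,*
$$
\sum_{w\notin C:\ (s,w)\in E}e^{-h_{sw}}\le1. \tag{3.1}
$$
*Then $I_U\to0$ as $|U|\to\infty$, uniformly over the family.*

*(b) Suppose that all cliques have $q+1$ nodes and the same exchangeable law, with entropy $h$. Suppose also that the family consists of all such fields in which each node lies in at most $k+1$ cliques, where $k,q\ge1$. Then the conclusion of (a) holds if and only if $h\ge\ln(kq)$.*

### 3.4 Special case: max-stable clique vectors

**Proposition 3.10.** *Let all degrees be at most $D$.*

*(a) Suppose that every clique vector $X_C$ is max-stable and that, for each $s\in C$, its stable tail dependence function is $(y,m)\mapsto\mathbb E\max(y,S_m)$, with increments satisfying Assumption 3.1. Then Assumption 3.2 holds with $DK/\gamma$ in place of $K$.*

*(b) Suppose that for every $R>1$ there is $\varepsilon_R>0$ such that, for all edges $(s,w)$ and all $z\in[1/R,R]$, the law of $X_w$ given $X_s=z$ is at least $\varepsilon_R$ times the uniform law on $[1,2]$. Then Assumption 3.3 holds, with $\alpha$ depending only on $(\varepsilon_R)_R$.*

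## 4 Hüsler–Reiss cliques

Let every $X_C$ be max-stable Hüsler–Reiss with parameter matrix $(\delta_{ij}^2)_{i,j\in C}$. The log-increments from $s$ are Gaussian, with means $-2\delta_{si}^2$ and covariances $2(\delta_{si}^2+\delta_{sj}^2-\delta_{ij}^2)$. The attractor $G$ is Hüsler–Reiss, and its parameters are the sums of $\delta_e^2$ along shortest paths (Asenova and Segers, 2023, Example 3.12 and Proposition 4.4).

**Proposition 4.1.** *Suppose that the degrees are bounded and that all $\delta_e$ lie in a fixed compact subset of $(0,\infty)$.*

*(a) The family is admissible.*

*(b) Suppose in addition that $\delta_{ij}^2\le\delta_{si}^2+\delta_{sj}^2$ within each clique, and that for all $C$ and $s\in C$,*
$$
\sum_{w\notin C:\ (s,w)\in E}\exp(-2\delta_{sw}^2)\le1.
$$
*Then $M_{U_n}/\theta_{U_n}$ is asymptotically unit-Fréchet whenever $|U_n|\to\infty$.*

For instance, take trees with degrees at most three and a common parameter $\delta$. By Theorem 3.9(b), the statements of Theorem 3.7 hold for all such trees and all growing node sets exactly when $2\delta^2\ge\ln2$. In terms of the tail dependence coefficient $2\{1-\Phi(\delta)\}$ of an edge, this is an upper bound of about $0.556$.

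**Example 4.2 (Beyond the threshold).** Take the $b$-ary tree of depth $n$ with $2\delta^2<\ln b$, and let $U_n$ be its last generation. Put
$$
\beta=\sqrt{\ln b/(2\delta^2)}>1,\qquad \nu=2\delta^2(2\beta-1).
$$
Then $\beta\{\ln A_{ov}-\nu\,d(o,v)\}$ is a Gaussian branching random walk in the boundary case. The probability that its maximum in generation $n$ exceeds $y-\frac32\ln n$ is $O((1+y)e^{-y})$ for $y\ge0$, and is bounded away from zero for $y=0$ (Mallein, 2016, Theorem 4.1 and Lemma 4.2). Since $\beta>1$, integration gives
$$
\theta_{U_n}\asymp e^{\nu n}\,n^{-3/(2\beta)}.
$$
By Theorem 3.5, the maximum of the Markov field has the same order, including the polynomial factor. Here $\nu<\ln b$. ♦

**Example 4.3 (The extremal index is not local).** Attach a path of $\lfloor\sqrt n\rfloor$ edges, again with parameter $\delta$, to every leaf in Example 4.2. Let $U_n$ be the set of all nodes. For any fixed radius, the proportion of nodes whose neighbourhood is a path tends to one, and a long path has a positive extremal index by (A.2).

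However, $(b\,\mathbb EZ^p)^{1/p}<b$ for some $p>1$. Hence $\theta_{U_n}\le(\sum_v\mathbb EA_{ov}^p)^{1/p}=o(b^n)$, and by Corollary 3.8 the extremal index is zero. ♦

## 5 Conclusion

For admissible fields, the max-stable attractor on a block graph also describes a single realization on a large graph. Its extremal coefficient gives the order of the maximum in all cases. The clique tails force a Fréchet limit exactly when the influence of every node vanishes.

We have not classified the limit laws that arise when an influential node persists. We also do not know whether association can be removed from Theorem 3.9(a). Unbounded degrees, increments with mass at zero, and graphs with larger separators are not covered by our arguments.

## Appendix A. Proofs for Section 3

Constants in $O(\cdot)$ depend only on $D,K,\gamma$. For a vector of weights $a\in[0,\infty)^V$, write $\mathcal E(a)=\{\max_v a_vX_v>1\}$. The function $\ell$ is monotone, homogeneous and subadditive, and $a_v\le\ell(a)$.

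We first record some consequences of Assumption 3.1. A union bound gives
$$
\mathbb P(S_m>ty)\le DKt^{-1-\gamma}\,\mathbb P(S_m>y),\qquad y\ge|m|,\ t\ge1. \tag{A.1}
$$
Next, $\mathbb E\sqrt Z=1-\frac12\mathbb E(\sqrt Z-1)^2\le\rho$ for a constant $\rho<1$. By (2.3), $\mathbb E\min(A_{uv},A_{uw})=\mathbb E\min(1,A_{vw})\le\rho^{d(v,w)}$. Hence, for $U'\subseteq U$,
$$
\theta_U\ge|U'|-\sum_{\{v,w\}\subseteq U',\,v\ne w}\rho^{d(v,w)}. \tag{A.2}
$$
Choosing well-separated nodes shows that $\theta_U\to\infty$ uniformly as $|U|\to\infty$. Finally, since $\mathbb E(1-Z)_+=\mathbb E(Z-1)_+$,
$$
\mathbb P(Z\le1)\ge K^{-2},\qquad \mathbb P(Z>1+1/K)\ge K^{-1}. \tag{A.3}
$$

### A.1 An estimate that does not depend on the graph

**Proposition A.1.** *There is $c_0=c_0(D,K,\gamma)>0$ such that the following holds for admissible fields. Let $0<c\le c_0$, $\zeta=c^{\gamma^2/8}$ and $\ell(a)\le c^2$. Then, for all $o\in V$ and integers $r\ge1$,*
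$$
\mathbb P(\mathcal E(a))=(1+O(\zeta))\,\ell(a), \tag{A.4}
$$
$$
\mathbb E\big|\mathbb P(\mathcal E(a)\mid X_o)-\mathbb P(\mathcal E(a))\big|\le O(\zeta)\,\ell(a)+2(D+1)^rI(a)+\alpha(r). \tag{A.5}
$$

Taking $c=\sqrt{\ell(a)}$ when $\ell(a)\le c_0^2$, and enlarging the constant otherwise, we get for all $a$
$$
\mathbb P(\mathcal E(a))=\ell(a)+O\big(\ell(a)^{1+\gamma^2/16}\big). \tag{A.6}
$$

*Proof.* Root the graph at $o$. Throughout, $c$ is small enough in terms of $D,K,\gamma$. Put
$$
\eta=\gamma/2,\qquad \bar c=c^{\gamma/4},\qquad \varphi(y)=\min(y,\bar c)^\eta,\qquad \epsilon=2K\zeta.
$$
Then $\varphi\le\bar c^{\,\eta}=\zeta$. Steps 1 and 2 apply to any weights bounded by $c$.

*Step 1: counting clusters.* Call $v$ *high* if $X_v>1/c$. A node with $a_vX_v>1$ is high. Let $B_u$ be the event that $a_vX_v>1$ for some $v\in V_u$ such that all nodes on the shortest path from $u$ to $v$, endpoints included, are high. For a clique $C$ with $s=s(C)$, let $B_C=\bigcup_{w\in C\setminus s}B_w$. Define
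$$
p_u(z)=\mathbb P(B_u\mid X_u=z),\qquad p_C(z)=\mathbb P(B_C\mid X_s=z),
$$
$$
Y_o=\mathbf 1_{B_o},\qquad Y_C=\mathbf 1\{X_s\le1/c\}\,\mathbf 1_{B_C},\qquad Y=Y_o+\sum_CY_C.
$$
Following the path from an exceedance towards the root shows that $\mathcal E(a)=\{Y\ge1\}$.

Let $\sigma_C=\sup_{z\le1/c}p_C(z)$ and $\sigma=\sum_C\sigma_C$. Label any two distinct cliques as $C,C'$ in such a way that $s(C)$ lies outside $Q=\bigcup_{w\in C'\setminus s(C')}V_w$. When $s(C')$ is not high, no path of high nodes enters $Q$ from outside. On that event, neither $Y_C$ nor $Y_o$ depends on $X_Q$. Conditioning on $X_{V\setminus Q}$ gives $\mathbb E[Y_CY_{C'}]\le\sigma_{C'}\mathbb EY_C$. Likewise $\mathbb E[Y_oY_{C'}]\le\sigma_{C'}\mathbb EY_o$ for every $C'$. Therefore
$$
\mathbb E[Y(Y-1)]\le2\sigma\,\mathbb EY. \tag{A.7}
$$

The same definitions and argument apply to the field $zA_o$ under $z^{-2}dz\otimes\mathbb P$, that is, under $\mu$. There every coordinate has marginal measure $z^{-2}dz$, and $H(m\mid z)$ is replaced by $\mathbb P(zS_m>1)$.

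*Step 2: three recursions.* Let $|m|\le c$, write $S=S_m$, and put
$$
W=\exp\{\epsilon(\varphi(|m|)+\varphi(S))\}\in[1,2].
$$
Define non-negative random variables $T^0(m)=S$ and $T^\pm(m)$ by
$$
\mathbb P(T^-(m)>y)=\mathbb E[W^{-1};\,S/W>y],\qquad \mathbb P(T^+(m)>y)=\min\big(1,\mathbb E[W;\,WS>y]\big).
$$

Take $0<y\le\bar c$ and $z=1/y$ in Assumption 3.2. Then $\omega\le\exp\{K\zeta(\varphi(|m|)+\varphi(y))\}\le2$. On the event $\{y\le2S\}$ we have $\varphi(y)\le2\varphi(S)$, and so $\omega\le W$. This event contains both $\{S>y/\omega\}$ and $\{S/W>y\}$. Consequently,
$$
H(m\mid1/y)\ge\mathbb P(T^-(m)>y),\qquad \sup_{z\le1/y}H(m\mid z)\le\mathbb P(T^+(m)>y). \tag{A.8}
$$

For each $\bullet\in\{-,0,+\}$, define variables from the leaves to the root by
$$
T_C^\bullet=T^\bullet\big((N_w^\bullet)_{w\in C\setminus s(C)}\big),\qquad N_s^\bullet=\max\Big(a_s,\ \max_{C:\,s(C)=s}\min(T_C^\bullet,c)\Big),
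$$
using independent randomness at each clique. The mean removed by the truncation at $C$, and the total mean including these amounts, are
$$
\lambda_C^\bullet=\mathbb E(T_C^\bullet-c)_+,\qquad \tau^\bullet=\mathbb EN_o^\bullet+\sum_C\lambda_C^\bullet<\infty.
$$

We claim that, for $z>0$ and $0<y\le\bar c$,
$$
\begin{gathered}
\mathbb P(zN_u^->1)\le p_u(z)\le\mathbb P(zN_u^+>1),\\
p_C(1/y)\ge\mathbb P(T_C^->y),\qquad \sup_{z\le1/y}p_C(z)\le\mathbb P(T_C^+>y).
\end{gathered} \tag{A.9}
$$
Indeed, $p_C(z)=\mathbb E[1-\prod_w(1-p_w(X_w))\mid X_s=z]$. If the first line holds at the nodes $w\in C\setminus s$, then $p_C(z)$ lies between $\mathbb EH((N_w^-)_w\mid z)$ and $\mathbb EH((N_w^+)_w\mid z)$. Thus (A.8) gives the second line.

For $z>1/c$ we have $1-p_s(z)=\mathbf 1\{a_sz\le1\}\prod_{C:s(C)=s}(1-p_C(z))$, which gives the first line at $s$. For $z\le1/c$, all three terms of the first line vanish. The claim follows by induction.

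Next we compare $\mathbb EY_C$ with $\lambda_C^\pm$. For $T=T^\pm(m)$,
$$
\tfrac12\mathbb P(S>2y)\le\mathbb P(T>y)\le2\,\mathbb P(S>y/2).
$$
In particular $\mathbb P(S>4c)\le2c^{-1}\mathbb E(T-c)_+$. By (A.1), for $y\ge8c$,
$$
\mathbb P(T>y)=O(c^\gamma y^{-1-\gamma})\,\mathbb E(T-c)_+.
$$
Since $c^\gamma\bar c^{\,-1-\gamma}\le c^{\gamma/2}\le\zeta$, both $\mathbb P(T_C^\pm>\bar c)$ and $\mathbb E(T_C^\pm-\bar c)_+$ are $O(\zeta)\lambda_C^\pm$. Now $\mathbb EY_C=\int_c^\infty p_C(1/y)e^{-y}\,dy$. Splitting this integral at $\bar c$ and using (A.9) gives the first pair of bounds below. The second pair follows directly from the first line of (A.9):
$$
(1-O(\zeta))\lambda_C^-\le\mathbb EY_C\le(1+O(\zeta))\lambda_C^+,\qquad e^{-c}\,\mathbb EN_o^-\le\mathbb EY_o\le\mathbb EN_o^+. \tag{A.10}
$$

To bound $\sigma$, let $\bullet\in\{0,+\}$. If $T_C^\bullet>c$, then $N^\bullet_{s(C)}=c$. When $s(C)\ne o$, let $C'$ be the clique containing $s(C)$ and its parent. Since $T^\bullet(m)$ is stochastically at least $S_m$, Assumption 3.1 gives $\lambda_{C'}^\bullet\ge cK^{-2}\,\mathbb P(T_C^\bullet>c)$. When $s(C)=o$, we have $\mathbb EN_o^\bullet\ge c\,\mathbb P(T_C^\bullet>c)$. Each term of $\tau^\bullet$ is used at most $D^2$ times, so
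$$
\sum_C\mathbb P(T_C^\bullet>c)=O(\tau^\bullet/c),\qquad\text{and in particular}\quad\sigma=O(\tau^+/c). \tag{A.11}
$$

Under $\mu$, the induction for (A.9) gives the identities $p_u(z)=\mathbb P(zN_u^0>1)$ and $p_C(z)=\mathbb P(zT_C^0>1)$ for all $z$. Hence $\int Y\,d\mu=\tau^0$, while $\mu(Y\ge1)=\ell(a)$. The Cauchy–Schwarz inequality, (A.7) and (A.11) yield
$$
\ell(a)\le\tau^0\le\ell(a)\{1+O(\tau^0/c)\}.
$$
As $\tau^0$ is finite, we may rearrange:
$$
\ell(a)\le\tau^0\le(1+O(c))\,\ell(a)\qquad\text{if }\ell(a)\le3c^2. \tag{A.12}
$$

*Step 3: comparison on one clique.* Put
$$
g_\pm(y)=y\exp\{\pm(\varphi(c)-\varphi(y))\}.
$$
These functions are continuous and increasing, fix $0$ and $c$, and have derivative $1+O(\zeta)$ except at $\bar c$. We apply them to vectors coordinate-wise. We claim that for $|m|\le c$ and $t\ge0$,
$$
\begin{aligned}
\mathbb E\big(g_+(T^+(m))-t\big)_+&\le\mathbb E\big(S_{g_+(m)}-t\big)_+,\\
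\mathbb E\big(g_-(T^-(m))-t\big)_+&\ge\mathbb E\big(S_{g_-(m)}-t\big)_+.
\end{aligned} \tag{A.13}
$$

Assume $m\ne0$ and write $\varphi_0=\varphi(|m|)=|m|^\eta$. Let $\hat{\mathbb E}[\,\cdot\,]=\mathbb E[S\,\cdot\,]/\mathbb ES$, and put
$$
J=(1-4\epsilon)\varphi(S)-(1+2\epsilon)\varphi_0.
$$

We first show that $\hat{\mathbb E}e^{-J}\le1$. The variable $\tilde S=S/|m|$ is at least as large as one of the increments $Z$. The function $z^{1+\eta}-1-(1+\eta)(z-1)$ is non-negative, and it is strictly increasing for $z\ge1$. So $\mathbb EZ^{1+\eta}\ge1+\kappa_1$ for a constant $\kappa_1>0$. By Hölder's inequality,
$$
\hat{\mathbb E}\tilde S^\eta=\frac{\mathbb E\tilde S^{1+\eta}}{\mathbb E\tilde S}\ge(\mathbb E\tilde S^{1+\eta})^{\eta/(1+\eta)}\ge(1+\kappa_1)^{\eta/(1+\eta)}.
$$
Since $\mathbb E\tilde S\ge1$ and $\eta<\gamma$, (A.1) allows a uniform truncation. There are constants $R$ and $\kappa>0$, depending only on $D,K,\gamma$, such that $\hat{\mathbb E}\min(\tilde S,R)^\eta\ge1+\kappa$.

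For small $c$ we have $Rc\le\bar c$. Then $J\ge\varphi_0J_0$, where
$$
J_0=(1-4\epsilon)\min(\tilde S,R)^\eta-(1+2\epsilon)
$$
is bounded by a constant and satisfies $\hat{\mathbb E}J_0\ge\kappa/2$. Thus
$$
\hat{\mathbb E}e^{-J}\le1-\kappa\varphi_0/2+O(\varphi_0^2)\le1.
$$
By Jensen's inequality, also $\hat{\mathbb E}e^J\ge1$.

By convexity,
$$
\begin{aligned}
(Se^{-J}-t)_+-(S-t)_+&\le S(e^{-J}-1)\mathbf 1\{Se^{-J}>t\},\\
(Se^{J}-t)_+-(S-t)_+&\ge S(e^{J}-1)\mathbf 1\{S>t\}.
\end{aligned}
$$
Both $J$ and $Se^{-J}$ are non-decreasing functions of $S$. Chebyshev's covariance inequality under $\hat{\mathbb E}$ therefore gives, for all $t\ge0$,
$$
\mathbb E(Se^{-J}-t)_+\le\mathbb E(S-t)_+\le\mathbb E(Se^J-t)_+. \tag{A.14}
$$

Constant factors in $g_\pm$ do not affect (A.13), so we may replace $g_\pm$ by $f_\pm(y)=ye^{\mp\varphi(y)}$. From the definition of $T^+$ and from $W\ge1$,
$$
\begin{aligned}
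\mathbb E(f_+(T^+(m))-t)_+&\le\mathbb E[W(f_+(WS)-t)_+]\\
&\le\mathbb E(W^2f_+(S)-t)_+\le\mathbb E(e^{-\varphi_0}Se^{-J}-t)_+.
\end{aligned}
$$
By (A.14) and the inequality $e^{-\varphi_0}S\le S_{f_+(m)}$, the first line of (A.13) follows.

Similarly, $\varphi(S/W)\ge\varphi(S)/W\ge(1-2\epsilon)\varphi(S)$, so
$$
\begin{aligned}
\mathbb E(f_-(T^-(m))-t)_+&=\mathbb E[W^{-1}(f_-(S/W)-t)_+]\\
&\ge\mathbb E(W^{-1}f_-(S/W)-t)_+\ge\mathbb E(e^{\varphi_0}Se^J-t)_+.
\end{aligned}
$$
By (A.14) and the inequality $e^{\varphi_0}S\ge S_{f_-(m)}$, the second line follows.

*Step 4: comparison on the whole graph.* Let $\mathcal F$ be the class of convex, non-decreasing, $1$-Lipschitz functions on $[0,c]$. Run the recursion with superscript $0$ from the weights $e^{\varphi(c)}a\ge g_+(a)$. Put
$$
\Lambda_u^+=\sum_{C\text{ below }u}\mathbb E(g_+(T_C^+)-c)_+,\qquad \Lambda_u^0=\sum_{C\text{ below }u}\lambda_C^0.
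$$
We prove by induction from the leaves that
$$
\mathbb E\psi(g_+(N_u^+))+\Lambda_u^+\le\mathbb E\psi(N_u^0)+\Lambda_u^0,\qquad\psi\in\mathcal F. \tag{A.15}
$$

Fix $\psi\in\mathcal F$ and a clique $C$ with $s(C)=u$. The function $\tilde\psi(y)=\psi(\min(y,c))+(y-c)_+$ is convex, non-decreasing and $1$-Lipschitz on $[0,\infty)$. It is a constant plus a mixture of the functions $(y-t)_+$. So (A.13) gives
$$
\mathbb E\tilde\psi(g_+(T_C^+))\le\mathbb E\Psi\big((g_+(N_w^+))_w\big),\qquad \Psi(m)=\mathbb E\tilde\psi(S_m).
$$
Because $\mathbb EZ_{uw}=1$, the function $\Psi$ belongs to $\mathcal F$ in each coordinate. Its arguments are independent, so the induction hypothesis lets us replace them one at a time:
$$
\mathbb E\tilde\psi(g_+(T_C^+))+\sum_{w\in C\setminus u}\Lambda_w^+\le\mathbb E\tilde\psi(T_C^0)+\sum_{w\in C\setminus u}\Lambda_w^0.
$$

Since $g_+(c)=c$, this is an inequality of the form (A.15) between $g_+(\min(T_C^+,c))$ and $\min(T_C^0,c)$, with the term for $C$ added to each sum. The map $(y_C)_C\mapsto\psi(\max(g_+(a_u),\max_Cy_C))$ also belongs to $\mathcal F$ in each coordinate. Replace its independent arguments one at a time, and then increase $g_+(a_u)$ to $e^{\varphi(c)}a_u$. This proves (A.15). At a leaf, only the last operation is needed.

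Take $u=o$ and $\psi(y)=y$. Since $g_+$ fixes $0$ and $c$ and has derivative $1+O(\zeta)$, the left side of (A.15) is $(1+O(\zeta))\tau^+$. By (A.12),
$$
\tau^+\le(1+O(\zeta))\,\ell(a). \tag{A.16}
$$

From now on, run the recursion with superscript $0$ from the weights $e^{-\varphi(c)}a\le g_-(a)$. The same induction gives (A.15) with $-$ in place of $+$ and the inequality reversed. Taking $\psi(y)=y$ and $\psi=0$, respectively, we obtain
$$
\tau^-\ge(1-O(\zeta))\,\ell(a),\qquad \sum_{C\text{ below }u}\lambda_C^-\ge(1-O(\zeta))\,\Lambda_u^0. \tag{A.17}
$$

*Step 5: conclusion.* By (A.10), (A.16) and (A.17), $\mathbb EY=(1+O(\zeta))\ell(a)$. By (A.11), $\sigma=O(c)$. Then (A.7) gives
$$
\mathbb E[Y-\mathbf 1\{Y\ge1\}]\le\sigma\,\mathbb EY=O(c)\,\ell(a). \tag{A.18}
$$
This proves (A.4).

Let $Y'$ be the sum of the $Y_C$ over cliques with $d(o,s(C))\ge r$. These are the cliques below the nodes of depth $r$. We have $N_w^0\le\min(c,\max_{v\in V_w}a_vA_{wv})$, so $\mathbb EN_w^0\le I(a)$. Also $\lambda_C^0\le\sum_{w\in C\setminus s(C)}\mathbb EN_w^0$. It follows that
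$$
\sum_{w:\,d(o,w)=r}\Lambda_w^0\ge\tau^0-(D+1)^rI(a).
$$
Together with (A.10), (A.12) and (A.17), this gives
$$
\mathbb E[Y-Y']\le O(\zeta)\,\ell(a)+(D+1)^rI(a). \tag{A.19}
$$

Finally, $\mathbb E[Y_C\mid X_o]$ is the conditional mean of a function of $X_{s(C)}$ with values in $[0,\sigma_C]$. By Assumption 3.3, $\mathbb E|\mathbb E[Y'\mid X_o]-\mathbb EY'|\le\sigma\alpha(r)\le\alpha(r)$. Combining this with (A.18) and (A.19) proves (A.5). ∎

### A.2 Proof of Theorem 3.5

The upper bound is (A.6) with $a=\mathbf 1_U/(R\theta_U)$. For the lower bound, it suffices to show that, uniformly over the family,
$$
\mathbb P(\mathcal E(a))\to1\qquad\text{as }\ell(a)\to\infty. \tag{A.20}
$$

By (A.6), choose $\beta>0$ such that $\mathbb P(\mathcal E(a'))\ge\ell(a')/2$ whenever $\ell(a')\le(D+1)\beta$. Since $\mathbb P(\mathcal E(a))\ge1-e^{-a_v}$, it is enough to treat sequences along which $\max_va_v$ is bounded. Multiplying $a$ by a small constant, we may assume that $\max_va_v\le\beta$.

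Root the graph. Choose a node $u_1$ of largest depth with $\ell(a\mathbf 1_{V_{u_1}})\ge\beta$. By subadditivity, this value is at most $(D+1)\beta$. Set the weights on $V_{u_1}$ to zero and repeat, until the remaining weights have $\ell<\beta$.

This produces disjoint connected sets $Q_j=V_{u_j}\setminus\bigcup_{i<j}V_{u_i}$, for $j=1,\dots,n$. By subadditivity, $n\ge\ell(a)/((D+1)\beta)-1$. Each event $\mathcal E_j=\mathcal E(a\mathbf 1_{Q_j})$ has probability at least $\beta/2$.

Let $j<i$, so that $Q_i\cap V_{u_j}=\varnothing$, and suppose $d(u_j,Q_i)>r\ge1$. Let $v$ be the node at distance $r$ from $u_j$ on the shortest path to $u_i$. Then $v$ separates $Q_i$ from $Q_j$, and $u_j$ separates $v$ from $Q_j\setminus u_j$. By the Markov property and Assumption 3.3, the covariance of $\mathbf 1_{\mathcal E_i}$ and $\mathbf 1_{\mathcal E_j}$ is at most $\alpha(r)$.

For each $j$, at most $(D+1)^r$ of the sets $Q_i$ lie within distance $r$ of $u_j$. Chebyshev's inequality gives
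$$
1-\mathbb P(\mathcal E(a))\le\frac4{\beta^2}\Big(\frac{1+2(D+1)^r}{n}+\alpha(r)\Big).
$$
Let $n\to\infty$ and then $r\to\infty$. ∎

### A.3 Proof of Theorem 3.6

Put $a=1/x$ and $I=I(a)$. By (A.20), we may assume $\ell(a)\le\ell_0$, where $\ell_0$ depends only on $\varepsilon$ and the family. Otherwise both $\mathbb P(X\le x)$ and $G(x)$ are at most $\varepsilon/2$.

Root the graph at $o$. Fix $c\le c_0$, an integer $r\ge1$ and an event $B$ determined by $X_o$. Suppose that $(1+\ell_0)I\le c^2/(4D)$. In particular $a_v\le I\le c^2/2$ for all $v$.

If $\ell(a)>c^2$, choose $u$ of largest depth with $\ell(a\mathbf 1_{V_u})\ge c^2/(2D)$. Put $a'=a\mathbf 1_{V_u}$ and $a''=a-a'$. Subadditivity gives $\ell(a')\le c^2$, so $u\ne o$. By the Markov property at $u$ and (A.5),
$$
\begin{aligned}
&\big|\mathbb P(B\cap\mathcal E(a)^c)-\mathbb P(\mathcal E(a')^c)\,\mathbb P(B\cap\mathcal E(a'')^c)\big|\\
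&\qquad\le O(\zeta)\,\ell(a')+2(D+1)^rI+\alpha(r).
\end{aligned}
$$
By (A.4), $\mathbb P(\mathcal E(a')^c)=e^{-\ell(a')}+O(\zeta)\ell(a')$.

The variables $L'=\max_va'_vA_{uv}$ and $L''=\max_va''_vA_{uv}$ are independent. Since $\min(L',L'')\le\min(1,L')+L''\mathbf 1\{L'>1\}$, we have
$$
0\le\ell(a')+\ell(a'')-\ell(a)=\mathbb E\min(L',L'')\le(1+\ell_0)I. \tag{A.21}
$$
Thus $\ell(a'')\le\ell(a)-c^2/(4D)$, and clearly $I(a'')\le I$.

Repeat with $a''$ until the remaining weights have $\ell\le c^2$. To these, apply Proposition A.1 at $o$. The number of steps is at most $n_0=1+4D\ell_0/c^2$. If $n_0(1+\ell_0)I\le1$, adding the errors gives
$$
\begin{aligned}
&\big|\mathbb P(B\cap\mathcal E(a)^c)-\mathbb P(B)e^{-\ell(a)}\big|\\
&\qquad\le O(\zeta)(1+\ell_0)+n_0\big\{2(D+1)^rI+\alpha(r)+(1+\ell_0)I\big\}.
\end{aligned}
$$
Choose $c$ small, then $r$ large, and then $\iota$ small, so that the right side is at most $\varepsilon/2$ whenever $I\le\iota$. The expectation in the theorem is at most twice the supremum of the left side over $B$. ∎

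### A.4 Proof of Theorem 3.7

We drop the index $n$ and put $a=\mathbf 1_U/\theta_U$, so that $\ell(a)=1$.

*Statement 1 implies statements 2 and 3.* For fixed $y>0$, we have $I(a/y)\le\max(1,1/y)\,I_U\to0$. Apply Theorem 3.6, recalling that $\theta_U$ and $I_U$ depend only on the graph and the increments.

For the converses, suppose that $I_U\ge\iota>0$ along a subsequence. Let $u$ attain the maximum in Definition 3.4, and root the graph at $u$. Put $L_w=\max_{v\in V_w}a_vA_{wv}$, so that $\mathbb EL_w\le1$.

*Statement 2 fails.* Apply (A.6) to the events $\{X_u>y\}$ and $\{M_U>y\theta_U\}$ and to their union. Uniformly in $n$, as $y\to\infty$,
$$
\mathbb P(X_u>y,\ M_U>y\theta_U)=y^{-1}\,\mathbb E\min(1,L_u)+O(y^{-1-\gamma^2/16}).
$$
For a large fixed $y$, this is at least $\iota/(2y)$, which exceeds $(1-e^{-1/y})^2$.

*Statement 3 fails.* We first find a node that separates two parts of the graph whose maxima are tail dependent. Choose $k\ge1$ with $\rho^k\le\iota/4$. For $w$ of depth $k$,
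$$
\mathbb E\min(1,A_{uw}L_w)\le\min\big\{\rho^k,\ \mathbb E\min(1,L_w)\big\}.
$$
The first bound uses $\min(1,t)\le\sqrt t$, and the second is Jensen's inequality applied to $A_{uw}$. The nodes of depth less than $k$ contribute at most $(D+1)^k/\theta_U\to0$ to $\mathbb E\min(1,L_u)$. Hence, for large $n$,
$$
\sum_{w:\,d(u,w)=k}\min\big\{\iota/4,\ \mathbb E\min(1,L_w)\big\}\ge\iota/2.
$$
So at least two nodes $w,w'$ of depth $k$ have $\mathbb E\min(1,L_w)$ and $\mathbb E\min(1,L_{w'})$ no smaller than $\iota_1=\iota/(4D^k)$.

In the tail field rooted at $w$, let $L''=\max_{v\notin V_w}a_vA_{wv}\ge A_{ww'}L_{w'}$. The variables $L_w$, $A_{ww'}$ and $L_{w'}$ are independent. Each of $L_w$ and $L_{w'}$ exceeds $\iota_1/2$ with probability at least $\iota_1/2$, and $\mathbb P(A_{ww'}\ge1)\ge K^{-2k}$. Therefore
$$
\mathbb E\min(L_w,L'')\ge\iota_2:=(\iota_1/2)^3K^{-2k}.
$$

Let $\mathcal E'$ and $\mathcal E''$ be the events that the level $y\theta_U$ is exceeded in $U\cap V_w$ and in $U\setminus V_w$, respectively. By (A.6), there is a fixed large $y$ such that, for large $n$ in the subsequence,
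$$
\mathbb P(\mathcal E'\cap\mathcal E'')-\mathbb P(\mathcal E')\,\mathbb P(\mathcal E'')\ge\iota_2/(2y). \tag{A.22}
$$

Let $C$ be the clique containing $w$ and its parent, and fix $R>1$. Alter the law of $X_C$ as follows: whenever $X_w\le R$, replace $X_w$ by an independent unit-Fréchet variable conditioned to be at most $R$. Keep all other clique laws.

The new fields have the same margins and increments, and they form an admissible sequence:

- For $s\in C\setminus w$ and $|m|\le1/R$, the function $H$ is unchanged.
- For $s=w$, it is unchanged when $z>R$. When $z\le R$, it is an average of its old values over $(0,R]$. So Assumption 3.2 holds with the constant $\max(K,R+1)$.
- A shortest path contains at most one edge of $C$. By the Markov property along the path, Assumption 3.3 holds with $\alpha(\lfloor(r-1)/2\rfloor)$ for $r\ge3$.

The laws of $X_{V_w}$ and of $X_{V\setminus V_w}$ are unchanged, so $\mathcal E'$ and $\mathcal E''$ keep their probabilities. In the new field, the two events are independent given $\{X_w\le R\}$. Their covariance is therefore at most $2/R$. Take $R\ge8y/\iota_2$. By (A.22), the probability of $\{M_U>y\theta_U\}=\mathcal E'\cup\mathcal E''$ has increased by at least $\iota_2/(4y)$. This contradicts statement 3 and proves the last assertion of the theorem. ∎

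### A.5 Proof of Corollary 3.8

We use the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2). Write $q_l(\xi)=\sup_x\mathbb P(x\le\xi\le x+l)$. For independent $\xi_i$, the inequality bounds $q_l(\sum_i\xi_i)$ by an absolute constant times $\{\sum_i(1-q_l(\xi_i))\}^{-1/2}$.

Take $l=\ln(1+1/K)$. By (A.3), $\ln A_{vu}$ falls in any interval of length one with probability $O(d(u,v)^{-1/2})$. Using (2.3) and summing over such intervals gives, for $v\ne u$ and $t>0$,
$$
\mathbb P(A_{uv}>t)=\mathbb E[A_{vu};\,A_{vu}<1/t]=O\big(t^{-1}d(u,v)^{-1/2}\big).
$$
For $d(u,v)\le r$, use instead the bound $1/t$ from Markov's inequality. A union bound then shows that, for every $\varepsilon>0$,
$$
I\Big(\frac{\mathbf 1_U}{|U|y}\Big)\le\varepsilon+\frac{(D+1)^r}{\varepsilon|U|y}+\frac{O(r^{-1/2})}{\varepsilon y}.
$$
Let $|U|\to\infty$, then $r\to\infty$, and then $\varepsilon\to0$. The influence tends to zero, and Theorem 3.6 applies. ∎

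### A.6 Proof of Theorem 3.9

*Part (a).* Root the graph at an arbitrary node $u$. Put $L=\max_{v\in U}A_{uv}/\theta_U$ and $h(w)=\sum_{e\in(u\rightsquigarrow w)}h_e$. By (3.1), the sequence
$$
\sum_{w:\,d(u,w)=j}e^{-h(w)}A_{uw},\qquad j\ge1,
$$
is a non-negative supermartingale whose first term has mean at most $D$. For $R\ge1$, the event $\Omega=\{A_{uw}\le Re^{h(w)}\text{ for all }w\}$ therefore has probability at least $1-D/R$.

Order $U$ arbitrarily and split $\mathbb E[L;\Omega]$ according to the first node $v$ at which the maximum is attained. Keep only the constraints of $\Omega$ on the shortest path from $u$ to $v$, and change the root to $v$ by (2.3). This gives
$$
\mathbb E[L;\Omega]\le\frac1{\theta_U}\sum_{v\in U}\mathbb P(\Gamma_v\cap\Omega_v),\qquad \frac1{\theta_U}\sum_{v\in U}\mathbb P(\Gamma_v)=1.
$$
Here $\Gamma_v$ is the event that $A_{vw}\le1$ for all $w\in U$, with strict inequality when $w$ precedes $v$. The event $\Omega_v$ is
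$$
\Big\{\prod_{e\in(w\rightsquigarrow u)}Z_e\ge R^{-1}e^{-h(w)}\text{ for all }w\text{ on the shortest path from }u\text{ to }v\Big\}.
$$
In the increments pointing away from $v$, the event $\Gamma_v$ is decreasing and $\Omega_v$ is increasing. By association, $\mathbb P(\Gamma_v\cap\Omega_v)\le\mathbb P(\Gamma_v)\,\mathbb P(\Omega_v)$.

The event $\Omega_v$ says that all partial sums of the independent variables
$$
-\ln Z_{ws}-h_{sw},\qquad(s,w)\in(u\rightsquigarrow v),
$$
are at most $\ln R$. By (2.3), these variables are centred. By (A.3), their variances are bounded away from zero. Their third absolute moments are bounded, by Assumption 3.1 and the identity
$$
\mathbb P(Z_{ws}<1/t)=\mathbb E[Z_{sw};\,Z_{sw}>t]=O(t^{-\gamma}).
$$
Lyapunov's condition thus holds along any sequence of paths whose lengths tend to infinity. By the invariance principle for triangular arrays (Prokhorov, 1956), the largest partial sum, divided by the standard deviation of the full sum, converges in law to the maximum of Brownian motion on $[0,1]$.

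Hence $\mathbb P(\Omega_v)\le\pi_R(r)$ whenever $d(u,v)\ge r$, for a sequence $\pi_R(r)\to0$ that is common to the family. Altogether,
$$
\mathbb E\min(1,L)\le\frac DR+\frac{(D+1)^r}{\theta_U}+\pi_R(r).
$$
The bound does not depend on $u$. Let $|U|\to\infty$, then $r\to\infty$, and then $R\to\infty$.

*Part (b).* Put $b=kq$. If $h\ge\ln b$, then (3.1) holds.

Suppose $h<\ln b$. Take the rooted block graph of depth $n$ in which every node of depth less than $n$ has $b$ children, lying in $k$ cliques. Let $U_n$ be its last generation, and put $L_n=\max_{v\in U_n}A_{ov}$ and $\theta_n=\mathbb EL_n$. For $1<p<1+\gamma$,
$$
\theta_n\le\Big(\sum_{v\in U_n}\mathbb EA_{ov}^p\Big)^{1/p}=(b\,\mathbb EZ^p)^{n/p}.
$$
The derivative of $p^{-1}\ln(b\,\mathbb EZ^p)$ at $p=1$ is $h-\ln b<0$. So $\limsup_n\theta_n^{1/n}<b$.

On the other hand, $L_{n+1}$ has the law of $\max_{i\le b}Z_iL_n^{(i)}$. Here the $Z_i$ are the increments at the root, and the $L_n^{(i)}$ are independent copies of $L_n$, independent of the $Z_i$. As in (A.21), $\mathbb E\min(L_n^{(1)},L_n^{(2)})\le2I_{U_n}\theta_n$. Therefore
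$$
\theta_{n+1}\ge b\,\theta_n-\sum_{i<j}\mathbb E[Z_i+Z_j]\;\mathbb E\min(L_n^{(i)},L_n^{(j)})\ge(b-2b^2I_{U_n})\,\theta_n.
$$
If $I_{U_n}\to0$, then $\liminf_n\theta_n^{1/n}\ge b$, a contradiction. ∎

### A.7 Proof of Proposition 3.10

*Part (a).* We have $\mathbb P(X_s\le1/y,\ \max_wm_wX_w\le1)=\exp\{-\mathbb E\max(y,S_m)\}$. Differentiating in $y$ gives the following version of the conditional law, which is also a case of Dombry and Eyi-Minko (2013):
$$
1-H(m\mid1/y)=\mathbb P(S_m\le y)\exp\{-\mathbb E(S_m-y)_+\}.
$$
So $H(m\mid z)$ is non-decreasing in $z$, and
$$
\mathbb P(S_m>y)\le H(m\mid1/y)\le\mathbb P(S_m>y)+\mathbb E(S_m-y)_+.
$$
For $y\ge|m|$, (A.1) gives $\mathbb E(S_m-y)_+\le(DK/\gamma)\,y\,\mathbb P(S_m>y)$. For $y<|m|$, we have $\mathbb P(S_m>y)\ge1/K$, so $\mathbb E(S_m-y)_+\le D|m|\le DK|m|\,\mathbb P(S_m>y)$. Assumption 3.2 follows.

*Part (b).* Along a shortest path, $X$ is a Markov chain with unit-Fréchet margins. Run two copies from independent initial values. Couple them so that they meet with probability at least $\varepsilon_R$ whenever both are in $[1/R,R]$, and stay together after meeting.

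Let $\pi_j$ be the probability that they have not met after $j$ steps, and let $t_R=\mathbb P(X_v\notin[1/R,R])$. Then $\pi_{j+1}\le\pi_j-\varepsilon_R(\pi_j-2t_R)$, so $\pi_j\le2t_R+(1-\varepsilon_R)^j$. The left side of the inequality in Assumption 3.3 is at most $\pi_r$. We may thus take $\alpha(r)=\inf_R\{2t_R+(1-\varepsilon_R)^r\}$, which decreases to zero. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 4.1

*Part (a).* Each $\ln Z$ is normal with mean $-2\delta^2$ and variance $4\delta^2$, so its survival function is log-concave. For $t,y\ge1$, it follows that
$$
\frac{\mathbb P(Z>ty)}{\mathbb P(Z>y)}\le\frac{\mathbb P(Z>t)}{\mathbb P(Z>1)}\le\frac{\mathbb EZ^2}{\mathbb P(Z>1)}\,t^{-2}.
$$
As $\delta$ ranges over a compact set, Assumption 3.1 holds with $\gamma=1$ and a common $K$. Proposition 3.10(a) gives Assumption 3.2. The bivariate Hüsler–Reiss density is positive and jointly continuous in its arguments and in $\delta$, so Proposition 3.10(b) gives Assumption 3.3.

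*Part (b).* The triangle inequalities say that the log-increments within a clique have non-negative covariances. A Gaussian vector with this property is associated (Pitt, 1982), and so is its coordinate-wise exponential. Finally, $h_{sw}=-2\delta_{sw}^2+4\delta_{sw}^2=2\delta_{sw}^2$. The result follows from Theorems 3.9(a) and 3.7. ∎
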